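\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\newcommand{\kf}[1]{\|#1\|_{[k]}}

\begin{document}

\begin{frontmatter}

\title{A short proof of Hon's theorem on circulant preconditioners for functions of Hermitian Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A_n$ be the Toeplitz matrix generated by a positive function $f$ in the Wiener class, let $T_n$ be its superoptimal circulant preconditioner, and let $h$ be analytic on $|z|<r$. A theorem of Hon states that, if $f_{\max}^2/f_{\min}<r$, then $h(T_n)-h(A_n)$ is the sum of a matrix of small norm and a matrix of rank bounded independently of $n$. We prove this by three applications of the triangle inequality in one norm, the mean of the $k$ largest singular values. The proof does not use the known case $h(z)=z$, requires only $f_{\max}<r$, and bounds each singular value explicitly. The spectra of $|h(T_n)|^{-1}h(A_n)$ then cluster around $\pm1$, provided that $h$ is real on the range of $f$ and $h(T_n)^{-1}$ is uniformly bounded. We also obtain the corresponding splittings, in the Wiener class, for Strang's preconditioner and for block Toeplitz matrices with Toeplitz blocks. In the block case the rank is $\mathcal{O}(n+m)$ for matrices of order $nm$.
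\end{abstract}

\end{frontmatter}

\section{Introduction}

A natural way to precondition a system with coefficient matrix $h(A_n)$ is to apply $h$ to a circulant approximation of $A_n$. This was studied for the optimal preconditioner \cite{TChan} by Jin, Zhao, and Tam \cite{JZT}, and for the superoptimal preconditioner \cite{Tyr92} by Bai, Jin, and Yao \cite{BJY}. For Toeplitz $A_n$, the first choice was analysed in \cite{HonOpt,HonWathen} and the second by Hon in \cite{Hon}. The main theorem of the latter paper \cite[Theorem~3.3]{Hon} concerns a positive generating function $f$ in the Wiener class and a function $h$ analytic on $|z|<r$, with $f_{\max}^2/f_{\min}<r$. It splits $h(T_n)-h(A_n)$, where $T_n$ is the superoptimal circulant preconditioner, into a low rank matrix and a small norm matrix.

The proof in \cite{Hon}, which is the only one we know of, takes the case $h(z)=z$ from a paper of Chan, Jin, and Yeung \cite{CJYspectra} devoted to that case. It then truncates the Taylor series of $h$, estimates two remainders, carries both parts of the splitting through the Taylor polynomial, and bounds the rank of one part and the norm of the other. Polynomial approximation of $h$ can shorten the remainder estimates, but it leaves the other steps and the dependence on \cite{CJYspectra} in place.

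We remove these steps by splitting only once, at the very end. Let $\kf{X}$ be the mean of the $k$ largest singular values of $X$. This is a norm, and a matrix that is small in it is close in the spectral norm to a matrix of rank less than $k$. With $a_j$ the Fourier coefficients of $f$ and $C_n$ a suitable circulant matrix, our whole argument is the chain
\begin{align*}
\kf{h(T_n)-h(A_n)}&\le L\,\kf{T_n-A_n}\\
&\le L(1+\kappa)\,\kf{C_n-A_n}\\
&\le L(1+\kappa)\sum_{j\in\mathbb{Z}}\min\Big\{1,\frac{|j|}{k}\Big\}|a_j|.
\end{align*}
Here $\kappa=f_{\max}/f_{\min}$, and $L$ depends only on $h$ and $f_{\max}$. The last sum does not involve $n$ and tends to zero as $k\to\infty$. Each inequality is proved below in a few lines. The second one replaces the asymptotic analysis of $T_n$: it says that, up to the factor $1+\kappa$, no circulant matrix is closer to $A_n$ than $T_n$, and it uses no Toeplitz structure. The only results we quote for this proof are textbook properties of singular values.

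The ingredients are classical, and our contribution is their combination in this norm. The formula for $T_n$ and the algebraic properties of the optimal preconditioner go back to \cite{Tyr92,CJYoperator}. Writing a diagonal part as an average of unitary conjugates is a standard device \cite{BhatiaPinch}, and the telescoping identity in Lemma~\ref{lem:lip} is also used in \cite{HonOpt,Hon}. Unitarily invariant norms appear in the study of optimal and superoptimal preconditioners by Pang and Jin \cite{PangJin}. The closest precedent for our method is Tyrtyshnikov's derivation of clustering from Frobenius norm estimates \cite{Tyr96}. Such estimates were recently combined with Lipschitz bounds for matrix functions by Adriani and Tento \cite{AT}. We explain after Theorem~\ref{thm:main} why the Frobenius norm cannot replace $\kf{\cdot}$ in the chain above.

The proof of the main theorem consists of Lemmas~\ref{lem:toep}, \ref{lem:super}, and \ref{lem:lip}, which are combined in Theorem~\ref{thm:main}. The rest of the paper gives consequences and extensions. The preconditioners are those of \cite{Hon}, where numerical experiments can be found.

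\section{Preliminary results on Toeplitz matrices}

Unless stated otherwise, $f(x)=\sum_{j\in\mathbb{Z}}a_je^{\mathbf{i}jx}$ is a positive function in the Wiener class, so that $\sum_j|a_j|<\infty$ and $0<f_{\min}\le f\le f_{\max}$. It generates the Hermitian Toeplitz matrix $A_n=[a_{p-q}]_{p,q=0}^{n-1}$. The spectrum of $A_n$ lies in $[f_{\min},f_{\max}]$, because
\begin{equation}\label{eq:form}
v^*A_nv=\frac{1}{2\pi}\int_{-\pi}^{\pi}f(x)\Big|\sum_{q=0}^{n-1}v_qe^{\mathbf{i}qx}\Big|^2dx,\qquad v\in\mathbb{C}^n.
\end{equation}

Let $Z_n$ be the cyclic shift, with ones in the positions $p-q\equiv1\pmod n$ and zeros elsewhere. Its eigenvalues $\zeta_0,\dots,\zeta_{n-1}$ are the $n$ distinct $n$-th roots of unity, and the Fourier vectors $u_0,\dots,u_{n-1}$ form an orthonormal basis of eigenvectors. The circulant matrices are those that are diagonal in this basis.

For $X\in\mathbb{C}^{n\times n}$, the \emph{optimal} circulant preconditioner $c(X)$ is the circulant matrix nearest to $X$ in the Frobenius norm. It is the diagonal part of $X$ in the Fourier basis, so its eigenvalues are $u_p^*Xu_p$. The \emph{superoptimal} circulant preconditioner for $X$ is the minimiser of $\|I_n-C^{-1}X\|_F$ over nonsingular circulant matrices $C$.

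\begin{definition}
Let $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ be the singular values of $X\in\mathbb{C}^{n\times n}$. For $1\le k\le n$, the \emph{normalised Ky Fan norm} of $X$ is
\[
\kf{X}=\frac{\sigma_1(X)+\dots+\sigma_k(X)}{k}.
\]
\end{definition}

Clearly $\sigma_k(X)\le\kf{X}\le\|X\|_2$. We use the standard facts \cite[Section~IV.2]{Bhatia} that $\kf{\cdot}$ is a norm and that
\begin{equation}\label{eq:ideal}
\kf{PXQ}\le\|P\|_2\,\kf{X}\,\|Q\|_2\qquad\text{for all }P,X,Q\in\mathbb{C}^{n\times n}.
\end{equation}

Our first lemma provides one circulant matrix that is close to $A_n$.

\begin{lemma}\label{lem:toep}
Let $A_n$ be generated by a function $f$ in the Wiener class, not necessarily positive, and let $C_n=\sum_{j\in\mathbb{Z}}a_jZ_n^j$. Then, for $1\le k\le n$,
\[
\kf{C_n-A_n}\le\omega_f(k):=\sum_{j\in\mathbb{Z}}\min\Big\{1,\frac{|j|}{k}\Big\}|a_j|.
\]
Moreover, $\omega_f(k)\to0$ as $k\to\infty$.
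\end{lemma}

\begin{proof}
Write $A_n=\sum_ja_jJ_{n,j}$, where $J_{n,j}$ has ones in the positions $p-q=j$ and zeros elsewhere. Subtracting $J_{n,j}$ from the permutation matrix $Z_n^j$ erases all but $\min\{|j|,n\}$ of its ones. Thus at most $|j|$ singular values of $Z_n^j-J_{n,j}$ equal $1$ and the others vanish, so
\[
\kf{Z_n^j-J_{n,j}}\le\min\{1,|j|/k\}.
\]
The triangle inequality gives the bound, and dominated convergence gives the limit.
\end{proof}

The second lemma shows that the superoptimal preconditioner does as well as any circulant matrix, up to a constant factor.

\begin{lemma}\label{lem:super}
Let $A\in\mathbb{C}^{n\times n}$ be Hermitian with spectrum in $[\alpha,\beta]$, where $\alpha>0$. Its superoptimal circulant preconditioner $T$ exists, is unique, and is Hermitian with spectrum in $[\alpha,\beta]$. For every circulant matrix $C$ and $1\le k\le n$,
\[
\kf{T-A}\le\Big(1+\frac{\beta}{\alpha}\Big)\kf{C-A}.
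\]
\end{lemma}

\begin{proof}
For a nonsingular circulant matrix $B$ with eigenvalues $\lambda_p$,
\[
\|I_n-B^{-1}A\|_F^2=\sum_{p}\|u_p^*-\lambda_p^{-1}u_p^*A\|_2^2.
\]
Each term is a least squares problem in the single unknown $\lambda_p^{-1}$, and is minimised exactly when $\lambda_p=u_p^*A^2u_p/u_p^*Au_p$. These numbers lie in $[\alpha,\beta]$, since $\alpha A\preceq A^2\preceq\beta A$. This proves the first assertion and shows that $T=c(A)^{-1}c(A^2)$.

In the Fourier basis, conjugation by $Z_n^l$ multiplies the $(p,q)$ entry of a matrix by $(\zeta_p/\zeta_q)^l$. Averaging over $l$ removes the off-diagonal entries, so
\begin{equation}\label{eq:average}
c(X)=\frac1n\sum_{l=0}^{n-1}Z_n^lXZ_n^{-l}.
\end{equation}
Hence $\kf{c(X)}\le\kf{X}$, and $c(XC)=c(X)C$ for circulant $C$. The latter property gives
\[
T-C=c(A)^{-1}\,c\big(A(A-C)\big).
\]
As $\|c(A)^{-1}\|_2\le1/\alpha$ and $\|A\|_2\le\beta$, it follows from \eqref{eq:ideal} that $\kf{T-C}\le(\beta/\alpha)\kf{C-A}$. Adding $\kf{C-A}$ completes the proof.
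\end{proof}

\section{Main results}

Let $h(z)=\sum_{s\ge0}b_sz^s$ be analytic on $|z|<r$. For $\|X\|_2<r$, the matrix $h(X)$ is the sum of the absolutely convergent series $\sum_sb_sX^s$. Differentiating a power series preserves its radius of convergence, so
\[
L_h(\rho):=\sum_{s\ge1}s|b_s|\rho^{s-1}<\infty\qquad\text{for }0\le\rho<r.
\]
We need one estimate on functions of matrices.

\begin{lemma}\label{lem:lip}
Let $h$ be analytic on $|z|<r$ and let $X,Y\in\mathbb{C}^{n\times n}$ satisfy $\|X\|_2,\|Y\|_2\le\rho<r$. Then, for $1\le k\le n$,
\[
\kf{h(X)-h(Y)}\le L_h(\rho)\,\kf{X-Y}.
\]
\end{lemma}

\begin{proof}
The identity $X^s-Y^s=\sum_{t=0}^{s-1}X^t(X-Y)Y^{s-1-t}$ and \eqref{eq:ideal} give $\kf{X^s-Y^s}\le s\rho^{s-1}\kf{X-Y}$. Multiply by $|b_s|$ and sum over $s\ge1$.
\end{proof}

The main theorem now follows. Since $f_{\max}\le f_{\max}^2/f_{\min}$, it contains \cite[Theorem~3.3]{Hon}.

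\begin{theorem}\label{thm:main}
Let $h$ be analytic on $|z|<r$ and let $f$ be a positive function in the Wiener class with $f_{\max}<r$. Let $A_n$ be the Toeplitz matrix generated by $f$, with superoptimal circulant preconditioner $T_n$. Then, for $1\le k\le n$,
\begin{equation}\label{eq:main}
\sigma_k\big(h(T_n)-h(A_n)\big)\le L_h(f_{\max})\Big(1+\frac{f_{\max}}{f_{\min}}\Big)\omega_f(k).
\end{equation}
In particular, for every $\epsilon>0$ there is a positive integer $M$ such that, for all $n$,
\[
h(T_n)-h(A_n)=R_n+E_n,\qquad\rank(R_n)\le M,\qquad\|E_n\|_2\le\epsilon.
\]
\end{theorem}

\begin{proof}
Put $D_n=h(T_n)-h(A_n)$, $L=L_h(f_{\max})$, and $\kappa=f_{\max}/f_{\min}$. By \eqref{eq:form} and Lemma~\ref{lem:super}, both $\|A_n\|_2$ and $\|T_n\|_2$ are at most $f_{\max}$. Lemmas~\ref{lem:lip}, \ref{lem:super}, and \ref{lem:toep}, in this order, give
\begin{align*}
\sigma_k(D_n)\le\kf{D_n}&\le L\,\kf{T_n-A_n}\\
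&\le L(1+\kappa)\,\kf{C_n-A_n}\le L(1+\kappa)\,\omega_f(k).
\end{align*}
Choose $M$ with $L(1+\kappa)\omega_f(M)\le\epsilon$. Let $R_n$ consist of the leading $\min\{M,n\}$ terms of the singular value decomposition of $D_n$, and let $E_n=D_n-R_n$. Then $E_n=0$ if $n\le M$, and $\|E_n\|_2\le\sigma_M(D_n)\le\epsilon$ otherwise.
\end{proof}

\begin{remark}
If $\sum_j|j|^\nu|a_j|<\infty$ for some $0<\nu\le1$, then $\omega_f(k)\le k^{-\nu}\sum_j|j|^\nu|a_j|$, and one can take $M=\mathcal{O}(\epsilon^{-1/\nu})$ as $\epsilon\to0$. We do not claim that this rate is sharp.
\end{remark}

\begin{remark}
The Frobenius distance from $A_n$ to the circulant matrices need not be bounded in the Wiener class. Minimising along each cyclic diagonal gives
\[
\|c(A_n)-A_n\|_F^2=\sum_{j=1}^{n-1}\frac{j(n-j)}{n}|a_j-a_{j-n}|^2.
\]
By Fatou's lemma this tends to infinity if $\sum_{j\ge1}j|a_j|^2=\infty$, as happens when $a_{\pm4^s}=2^{-s}$ for $s\ge1$. The norm $\kf{\cdot}$ avoids this problem because it charges at most $|a_j|$ for the $j$-th coefficient, however large $j$ is.
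\end{remark}

We next recover \cite[Corollaries~3.4 and 3.5]{Hon}. Following \cite{PW}, we write $|C|=(C^*C)^{1/2}$. A matrix sequence has \emph{clustered spectra around $\pm1$} if, for each $\epsilon>0$, the number of eigenvalues at distance more than $\epsilon$ from $\{-1,1\}$ stays bounded as $n\to\infty$. We make explicit the assumption that $h$ is real on $[f_{\min},f_{\max}]$. It is used tacitly in \cite{Hon}, and the example $h\equiv\mathbf{i}$ shows that it cannot be dropped.

\begin{corollary}\label{cor:split}
In the setting of Theorem~\ref{thm:main}, suppose that $h$ is real on $[f_{\min},f_{\max}]$ and that $\|h(T_n)^{-1}\|_2\le\gamma$ for all $n$. Then for every $\epsilon>0$ there is a positive integer $M$ such that, for all $n$,
\[
|h(T_n)|^{-1}h(A_n)=Q_n+\widetilde R_n+\widetilde E_n,
\]
with $Q_n$ Hermitian and unitary, $\rank(\widetilde R_n)\le M$, and $\|\widetilde E_n\|_2\le\epsilon$.
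\end{corollary}

\begin{proof}
Let $P_n=|h(T_n)|$, so that $\|P_n^{-1}\|_2\le\gamma$. Since $h(T_n)$ is Hermitian and nonsingular, $Q_n=P_n^{-1}h(T_n)$ is Hermitian and unitary and commutes with $P_n$. Apply Theorem~\ref{thm:main} with $\epsilon/\gamma$ in place of $\epsilon$, and set $\widetilde R_n=-P_n^{-1}R_n$ and $\widetilde E_n=-P_n^{-1}E_n$.
\end{proof}

\begin{corollary}\label{cor:cluster}
Under the assumptions of Corollary~\ref{cor:split}, the matrices $|h(T_n)|^{-1}h(A_n)$ have clustered spectra around $\pm1$.
\end{corollary}

\begin{proof}
Let $0<\epsilon<1$ and keep the notation of the previous proof. The matrix $P_n^{-1}h(A_n)$ is similar to the Hermitian matrix
\[
H_n=P_n^{-1/2}h(A_n)P_n^{-1/2}=Q_n-P_n^{-1/2}(R_n+E_n)P_n^{-1/2}.
\]
The dimensions of the two subspaces $V_\pm=\ker(Q_n\mp I_n)\cap\ker(R_nP_n^{-1/2})$ add up to at least $n-2M$. For $v\in V_\pm$ we have $\|(H_n\mp I_n)v\|_2\le\epsilon\|v\|_2$. Hence $V_\pm$ has trivial intersection with the span of the eigenvectors of $H_n$ whose eigenvalues satisfy $|\lambda\mp1|>\epsilon$. So at least $\dim V_\pm$ eigenvalues lie within $\epsilon$ of $\pm1$. These two groups are disjoint, and at most $2M$ eigenvalues remain.
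\end{proof}

We turn to Strang's preconditioner \cite{Strang}, $S_n=\sum_{|j|<n/2}a_jZ_n^j$. For even $n$, another convention adds the term $(\operatorname{Re}a_{n/2})Z_n^{n/2}$. The next result holds with either convention.

\begin{theorem}\label{thm:strang}
Let $h$, $f$, and $A_n$ be as in Theorem~\ref{thm:main}. For every $\epsilon>0$ there are positive integers $N$ and $M$ such that, for all $n>N$, the matrix $h(S_n)$ is defined and
\[
h(S_n)-h(A_n)=R_n+E_n,\qquad\rank(R_n)\le M,\qquad\|E_n\|_2\le\epsilon.
\]
\end{theorem}

\begin{proof}
We have $\|S_n-C_n\|_2\le\tau_n:=\sum_{|j|\ge n/2}|a_j|$, and $\tau_n\to0$. The eigenvalues of the circulant matrix $C_n$ are values of $f$, so $\|S_n\|_2\le f_{\max}+\tau_n$. Fix $\rho$ with $f_{\max}<\rho<r$. For all large $n$, Lemmas~\ref{lem:lip} and \ref{lem:toep} give
\[
\kf{h(S_n)-h(A_n)}\le L_h(\rho)\big(\tau_n+\omega_f(k)\big).
\]
Choose $M$ and $N\ge M$ so that the right-hand side is at most $\epsilon$ for $k=M$ and $n>N$, and truncate the singular value decomposition.
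\end{proof}

The matrix $S_n$ is Hermitian. Therefore, if $h$ has real Taylor coefficients and $\|h(S_n)^{-1}\|_2$ is bounded for large $n$, the proofs of Corollaries~\ref{cor:split} and \ref{cor:cluster} apply to $S_n$ for large $n$.

Finally, Weierstrass approximation, used for the optimal preconditioner by Chan and Yeung \cite{CY}, reduces the regularity assumptions for $T_n$ to continuity. Here $h$ is applied to Hermitian matrices through their spectral decompositions.

\begin{corollary}\label{cor:cont}
The splitting in Theorem~\ref{thm:main} holds whenever $f$ is positive, continuous, and $2\pi$-periodic, and $h$ is continuous on $[f_{\min},f_{\max}]$.
\end{corollary}

\begin{proof}
By \eqref{eq:form} and Lemma~\ref{lem:super}, $A_n$ and $T_n$ are still Hermitian with spectra in $[f_{\min},f_{\max}]$. Choose a polynomial $\varphi$ with $|h-\varphi|\le\epsilon/4$ on this interval. By \eqref{eq:form}, the Toeplitz matrix generated by a real trigonometric polynomial $g$ is within $\|f-g\|_\infty$ of $A_n$ in the spectral norm. Taking for $C$ in Lemma~\ref{lem:super} the circulant matrix that Lemma~\ref{lem:toep} associates with $g$, we obtain
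\[
\kf{h(T_n)-h(A_n)}\le\frac{\epsilon}{2}+L_\varphi(f_{\max})(1+\kappa)\big(\|f-g\|_\infty+\omega_g(k)\big).
\]
Choose $g$, and then $k=M$, so that the right-hand side is at most $\epsilon$, and truncate the singular value decomposition.
\end{proof}

\section{Extension to block Toeplitz matrices with Toeplitz blocks}

Let $f(x,y)=\sum_{j,l}a_l^{(j)}e^{\mathbf{i}(jx+ly)}$ be in the Wiener class, that is, $\sum_{j,l}|a_l^{(j)}|<\infty$. It generates the block Toeplitz matrix with Toeplitz blocks
\[
A_{(n,m)}=\sum_{j,l}a_l^{(j)}\,J_{n,j}\otimes J_{m,l}\in\mathbb{C}^{nm\times nm}.
\]
The block circulant matrices with circulant blocks (BCCB) are those that are diagonal in the tensor product of the two Fourier bases. Optimal and superoptimal BCCB preconditioners are defined by the same minimisations as before. Case (i) below is \cite[Theorem~4.1]{Hon}, whose proof is omitted there.

\begin{theorem}
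Let $h$ be analytic on $|z|<r$ and let $f(x,y)$ be in the Wiener class with $\|f\|_\infty<r$. Suppose that either
\begin{enumerate}
\item[(i)] $B_{(n,m)}$ is the optimal BCCB preconditioner for $A_{(n,m)}$, or
\item[(ii)] $f$ is positive and $B_{(n,m)}$ is the superoptimal BCCB preconditioner for $A_{(n,m)}$.
\end{enumerate}
Then for every $\epsilon>0$ there is a positive integer $M$ such that, for all $n$ and $m$,
\[
h(B_{(n,m)})-h(A_{(n,m)})=R_{(n,m)}+E_{(n,m)},
\]
with $\rank(R_{(n,m)})\le M(n+m)$ and $\|E_{(n,m)}\|_2\le\epsilon$.
\end{theorem}

\begin{proof}
We drop the subscript $(n,m)$ and put $k=M(n+m)$, with $M$ to be chosen. If $k>nm$ we may take $E=0$, so assume $k\le nm$.

Let $C=\sum_{j,l}a_l^{(j)}Z_n^j\otimes Z_m^l$. Subtracting $J_{n,j}\otimes J_{m,l}$ from the permutation matrix $Z_n^j\otimes Z_m^l$ leaves at most $|j|m+|l|n$ of its ones. As in Lemma~\ref{lem:toep},
\[
\kf{C-A}\le\Omega(M):=\sum_{j,l}\min\Big\{1,\frac{|j|+|l|}{M}\Big\}|a_l^{(j)}|,
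\]
and $\Omega(M)\to0$ as $M\to\infty$.

The two-variable form of \eqref{eq:form} places the spectrum of $A$ in $[f_{\min},f_{\max}]$ when $f$ is real. For general $f$, the corresponding formula for $w^*Av$ and the Cauchy--Schwarz inequality give $\|A\|_2\le\|f\|_\infty$.

As in \eqref{eq:average}, the optimal BCCB preconditioner $c(X)$ is the average of the conjugates of $X$ by $Z_n^j\otimes Z_m^l$, for $0\le j<n$ and $0\le l<m$. Thus $c$ increases neither $\kf{\cdot}$ nor $\|\cdot\|_2$. In case (i), $B-A=c(A-C)-(A-C)$, so $\kf{B-A}\le K\,\Omega(M)$ with $K=2$. In case (ii), the proof of Lemma~\ref{lem:super} applies with the tensor product basis and this average, and gives the same bound with $K=1+f_{\max}/f_{\min}$. In both cases $\|B\|_2\le\|f\|_\infty$, and Lemma~\ref{lem:lip} yields
\[
\sigma_k\big(h(B)-h(A)\big)\le L_h(\|f\|_\infty)\,K\,\Omega(M).
\]
Choose $M$ so that the right-hand side is at most $\epsilon$, and truncate the singular value decomposition after $k$ terms.
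\end{proof}

\section{Conclusions}

For a positive generating function in the Wiener class and $h$ analytic on $|z|<r$ with $f_{\max}<r$, the splitting of $h(T_n)-h(A_n)$ follows from three estimates in the normalised Ky Fan norm. The Toeplitz matrix is close to some circulant matrix, the superoptimal preconditioner is as close as any circulant matrix up to the factor $1+f_{\max}/f_{\min}$, and $h$ is Lipschitz. No Taylor remainder, rank count for matrix products, or limit in $n$ is needed. The case $h(z)=z$ treated in \cite{CJYspectra}, on which the earlier proof rests, is obtained as a special case, together with the explicit bound \eqref{eq:main} for every order $n$.

\end{document}
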